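# Gradient Calibration Dimension for Multiclass Loss Matrices: Two Outputs Always Suffice

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many real-valued outputs a surrogate loss needs in order to be both calibrated for a given loss matrix and minimizable by gradient descent. Ramaswamy and Agarwal showed that convex surrogates need $n-1$ outputs for $n$-class classification and $\Omega(r^2)$ outputs for common losses on rankings of $r$ documents. We show that without convexity, two outputs suffice for every loss matrix. We construct a smooth surrogate on $\mathbb R^2$, with a linear regret bound, on which gradient descent approaches the optimal risk for every label distribution and almost every starting point. Randomly perturbed stochastic gradient descent succeeds from every starting point in polynomially many steps. We determine exactly when one output suffices. We also show that the feasible subspace lower bound for convex surrogates holds for non-convex ones whenever the starting point is fixed, and extend it to a trade-off between outputs and restarts.

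**Keywords:** Statistical consistency, loss matrix, calibrated surrogates, prediction dimension, non-convex optimization, gradient descent, subset ranking.

## 1. Introduction

Most multiclass learning algorithms fit a few real-valued functions by minimizing a surrogate loss, and then convert their values into a prediction. Two things are asked of the surrogate. It should be *calibrated*, so that minimizing it yields optimal predictions, and a simple algorithm should be able to minimize it. Ramaswamy and Agarwal (2016), cited below as RA, expressed the second requirement as convexity. They defined the *convex calibration dimension* of a loss matrix as the least number of outputs of a convex calibrated surrogate, and showed that it can be almost as large as the number of labels. This leaves open whether so many outputs are needed for successful optimization, or only for convexity.

In this paper, we impose the second requirement directly: gradient descent from a random starting point must minimize the conditional surrogate risk. The resulting *gradient calibration dimension* is at most two for every loss matrix, and we determine it exactly. The random starting point is essential. If it is fixed, the lower bound of RA returns, with no convexity assumption.

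As an application, we consider the pairwise disagreement (PD) and mean average precision (MAP) losses for ranking $r$ documents. These need $\Theta(r^2)$ outputs under convexity. With two outputs, one random start suffices, while $\Theta(r^2)$ fixed starts are necessary and sufficient.

### 1.1 Related Work

Calibration was developed for classification by Bartlett et al. (2006) and Tewari and Bartlett (2007), among others. The dimension bounds of RA were extended by Finocchiaro et al. (2020, 2021). Recently, Zhang (2026a,b) obtained quadratic and exponential lower bounds for the multi-label $F_1$ and Jaccard losses. Nueve et al. (2024) reduce the dimension by restricting the label distribution or by solving several problems. All these results concern convex surrogates.

The closest result on non-convex surrogates is due to Calauzènes and Usunier (2020). They show that when predictions are obtained by sorting scores, ranking losses that have no convex calibrated surrogate force bad local minima on non-convex ones too. We allow any decoder, as RA do, and reach the opposite conclusion.

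From optimization, we use the stable manifold argument of Lee et al. (2016) and Panageas and Piliouras (2017), and the coupling argument of Jin et al. (2017, 2021). Bad local minima can be removed by adding variables (Liang et al., 2018), but this may only move them to infinity (Sohl-Dickstein and Kawaguchi, 2019). Our surrogate has its infimum at infinity, and our main lemma excludes that failure. Gradient descent has been made to simulate discrete procedures before (Abbe and Sandon, 2020; Fearnley et al., 2021). Here the objective must also be linear in the unknown distribution, and the procedure must work wherever it starts. Our lower bound uses covering dimension (Hurewicz and Wallman, 1941), in the spirit of Smale (1987).

### 1.2 Contributions of this Paper

- A two-output surrogate, for any loss matrix, that gradient descent minimizes from almost every starting point (Theorem 6).
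- A polynomial bound for stochastic gradient descent, and an extension to overparametrized linear models (Theorems 7 and 8).
- A lower bound on outputs times restarts for all continuous surrogates (Theorem 9).
- The exact gradient calibration dimension of every loss matrix (Theorem 10).

### 1.3 Organization

Section 2 gives definitions and examples. Section 3 constructs the surrogate. Section 4 contains the upper and lower bounds, and Section 5 applies them to ranking. Section 6 discusses limitations. The longer proofs are in Section 7.

## 2. Preliminaries, Examples, and Background

### 2.1 Notation

We write $[n]=\{1,\dots,n\}$, $\Delta_n$ for the probability simplex, $e$ for the all-ones vector, and $|\cdot|$ for the Euclidean norm. Inequalities between vectors are coordinatewise. A distribution is *interior* if all its entries are positive.

### 2.2 Multiclass Losses

Let $L$ be an $n\times k$ loss matrix with columns $\ell_1,\dots,\ell_k$, scaled to have entries in $[0,1]$. For a label distribution $p\in\Delta_n$, put
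$$a_t=p^\top\ell_t,\qquad a^*=\min_t a_t,\qquad \operatorname{reg}_p(t)=a_t-a^*.$$
Prediction $t$ is *optimal* at $p$ if $\operatorname{reg}_p(t)=0$.

Let $\Pi_p$ be the convex hull of the optimal columns, restricted to the support of $p$, and let $\operatorname{tie}(L)=\max_p\dim\Pi_p$. Theorems 12 and 16 of RA bound the convex calibration dimension by
$$\operatorname{tie}(L)\le\operatorname{CCdim}(L)\le\operatorname{affdim}(L)\le\operatorname{rank}(L),\tag{1}$$
where $\operatorname{affdim}(L)$ is the affine dimension of the columns. Their lower bound is written as $\|p\|_0-\mu_{Q_t}(p)-1$. This equals $\dim\Pi_p$ by their Lemma 15, because differences of optimal columns are orthogonal to $p$ and $e$ is not.

The *adjacency graph* $\Gamma(L)$ has vertex set $[k]$. It joins two predictions if, at some interior distribution, exactly these two are optimal.

**Example 1 (0-1 loss).** Here $\Gamma(L)$ is complete and $\operatorname{tie}(L)=\operatorname{CCdim}(L)=n-1$.

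**Example 2 (Ordinal, Hamming and abstain losses).** The graph is a path for the loss $|t-y|$, and the $r$-cube for the Hamming loss on $r$ bits. It is a star with $n$ leaves for classification of $n\ge3$ labels with abstention at cost $1/2$.

### 2.3 Surrogates, Calibration, and Gradient Descent

For a surrogate $\psi:\mathbb R^d\to\mathbb R^n_+$, define the conditional risk and its excess by
$$F_p(u)=p^\top\psi(u),\qquad \operatorname{exc}_p(u)=F_p(u)-\inf F_p.$$
The surrogate is *$L$-calibrated* if there is a map $\operatorname{pred}:\mathbb R^d\to[k]$ with the following property. For every $\epsilon>0$ there is $\delta>0$ such that
$$\operatorname{exc}_p(u)<\delta\ \Longrightarrow\ \operatorname{reg}_p(\operatorname{pred}(u))<\epsilon\qquad\text{for all }p,u.\tag{2}$$
This uniform form is equivalent to the usual definition, and $p\mapsto\inf F_p$ is continuous (RA, Appendix A.2).

Gradient descent is the iteration $u_{i+1}=u_i-\eta\nabla F_p(u_i)$. If the gradients are $\beta$-Lipschitz and $\eta\le1/(2\beta)$, then $F_p$ is non-increasing along the polygon through the iterates.

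**Definition 1 (Gradient calibration).** A surrogate with $\beta$-Lipschitz gradients is *gradient calibrated* for $L$ if it is $L$-calibrated and, for every $p\in\Delta_n$ and $\eta\in(0,1/(2\beta)]$, gradient descent satisfies $\operatorname{exc}_p(u_i)\to0$ for Lebesgue almost every $u_0$.

By (2), the predictions along such a run are eventually optimal. Every convex calibrated surrogate on $\mathbb R^d$ with Lipschitz gradients is gradient calibrated.

**Example 3 (Affine dimension two).** Suppose $\ell_t=\ell_1+Az_t$ with $z_t\in\mathbb R^2$. Let $\omega(u)=(\cos u,\sin u)^\top$ and $\psi(u)=\lambda e-A\omega(u)$, with $\lambda$ large. Let $\operatorname{pred}(u)$ minimize $\omega(u)^\top z_t$.

If $A^\top p=0$, every prediction is optimal. Otherwise $F_p$ is a sinusoid, minimized where $\omega(u)$ points along $A^\top p$, and $\operatorname{pred}$ is optimal near those points. Gradient descent fails only if it starts at a maximum. Thus one output suffices.

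## 3. A Surrogate in the Plane

The surrogate runs a Dutch auction. A weak force pushes $u$ away from the origin, and the angle of $u$ records the current prediction, which we call the incumbent. As the radius grows, the incumbent is connected in turn to challengers $\ell_t+be$, whose handicap $b$ decreases from $1$ towards $0$. The first challenger to beat the incumbent is nearly optimal. The handicaps are then removed, and a more accurate auction begins.

### 3.1 Construction

Fix a sufficiently large absolute constant $M$, and put
$$m_0=Mk,\qquad m_{j+1}=m_j^2,\qquad \rho_j=m_j^{24},\qquad \kappa_j=m_j^{-12}.$$

**Profiles.** A *profile* is a map from the circle $\mathbb R/2\pi\mathbb Z$ to $\mathbb R^n$, given by linear interpolation between finitely many nodes. A node is either a *well*, with value $\ell_t+be$ for some $t\in[k]$ and handicap $b\in[0,1]$, or a *hill*, with value $4e$, $5e$ or $6e$.

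Round $j$ starts from a profile $E_j$ with these properties:

> (I) All hills have value $4e$, and no well has a handicap. There is a hill between any two consecutive wells. Nodes are at least $m_j^{-4}$ apart.

For $E_0$, take wells $\ell_1$ at angles $0,\pi$ and hills at $\pm\pi/2$.

In round $j$, write $m=m_j$, $N=km$ and $h=m^{-8}$. List the elements of $[k]\times\{\frac1m,\frac2m,\dots,1\}$ as $(t_1,b_1),\dots,(t_N,b_N)$ with $b_1\ge\dots\ge b_N$.

The wells of $E_j$ are the *incumbents*. Near an incumbent at angle $\theta_0$, use the coordinate $x=(\theta-\theta_0)/h$, and put $x_i=2(N+1-i)$. Perform the following operations at all incumbents at once.

- Obtain $C_0$ from $E_j$ by deleting the old hills and placing a hill $6e$ at $x=-1$ and a hill $5e$ at $x=2N+1$.
- Obtain $O_i$ from $C_{i-1}$ by adding the well $\ell_{t_i}+b_ie$ at $x_i$. This is *challenger $i$*. It is joined to the incumbent by a single edge.
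- Obtain $C_i$ from $O_i$ by adding a hill $5e$ at $x_i-1$.
- Obtain $E_{j+1}$ from $C_N$ by removing all handicaps and lowering all hills to $4e$.

This gives a sequence with $2N+2$ arrows:
$$E_j\to C_0\to O_1\to C_1\to\dots\to O_N\to C_N\to E_{j+1}.\tag{3}$$
Since $(2N+2)h\le m^{-6}$, different incumbents do not interfere. Nodes are at least $h=m_{j+1}^{-4}$ apart. Hence $E_{j+1}$ satisfies (I), and each coordinate of each profile in (3) is $6m^8$-Lipschitz.

**Smoothing.** Let $K$ be the probability density proportional to $\exp(-1/(1-z^2))$ on $(-1,1)$. Put $\chi(z)=\int_{-\infty}^{2z-1}K$, so that $0\le\chi'\le2$. Write $\widetilde P$ for the convolution of a profile $P$ with $\kappa^{-1}K(\cdot/\kappa)$. We use $\kappa=\kappa_j$ for $E_j$ and for the profiles $C_i,O_i$ of round $j$.

**Layout.** Use polar coordinates $(\rho,\theta)$. Divide the annulus $\mathcal A_j=\{\rho_j\le\rho\le2\rho_j\}$ into $4N+4$ rings of equal width $w$. Going outwards, assign two rings to each arrow $P\to P'$ of (3). On the first ring, a *transition* with inner radius $\rho'$, set
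$$\Psi=(1-\alpha)\widetilde P(\theta)+\alpha\widetilde {P'}(\theta),\qquad \alpha=\chi\big((\rho-\rho')/w\big).$$
On the second ring, the *hold* of $P'$, set $\Psi=\widetilde{P'}(\theta)$.

Between $\mathcal A_j$ and $\mathcal A_{j+1}$, set $\Psi=\widetilde E_{j+1}(\theta)$. Set $\Psi=4e$ for $\rho\le\rho_0/2$, and use $[\rho_0/2,\rho_0]$ as a transition from $4e$ to $E_0$. The surrogate is
$$\psi=\Psi+c(\rho)\,e,\qquad c(\rho)=(1+\rho^2)^{-1/48}.\tag{4}$$

### 3.2 Properties of the Surrogate

**Lemma 2.** *The surrogate (4) is $C^\infty$ and takes values in $[0,7]^n$. The first three derivatives of each coordinate are bounded by an absolute constant $\beta\ge1$. Moreover $\inf F_p=a^*$, and there is a map $\operatorname{pred}$ such that*
$$\operatorname{reg}_p(\operatorname{pred}(u))\le6\operatorname{exc}_p(u)\qquad\text{for all }p,u.$$

*Proof.* If a profile is used at radius $\rho$, its Lipschitz constant and $1/\kappa$ are at most $\rho$. Its $i$-th smoothed angular derivative is therefore $O(\rho^i)$. All rings have width at least one, so the Cartesian derivatives are bounded by absolute constants.

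Each $\Psi(u)$ is a convex combination of at most six node values, and each node value dominates a column of $L$. Let $\operatorname{pred}(u)$ be such a column for the node of largest weight. Then $F_p(u)-a^*\ge\operatorname{reg}_p(\operatorname{pred}(u))/6$.

Finally, every column occurs as a well of $E_{j+1}$. Both $c$ and the smoothing error vanish as $j\to\infty$, so $\inf F_p=a^*$. ∎

The next lemma says that every critical point is a strict saddle, with a quantitative bound.

**Lemma 3.** *Let $R\ge\rho_0$, $|u|\le R$ and $p\in\Delta_n$. Then $|\nabla F_p(u)|>R^{-7}$ or $\lambda_{\min}(\nabla^2F_p(u))<-R^{-7}$.*

It remains to exclude escape to infinity at a suboptimal level. For a rectifiable path $\gamma$, define its *rise* as $\sup_{\sigma\le\sigma'}[F_p(\gamma(\sigma'))-F_p(\gamma(\sigma))]$ and its *weighted length* as $\int_\gamma|\nabla F_p|\,|du|$.

**Lemma 4.** *Let $1/m_j\le\delta\le1/10$. Suppose a path from the inner to the outer boundary of $\mathcal A_j$ has rise at most $\delta$ and weighted length at most $m_j$. Then it contains a point $u$ with $\operatorname{exc}_p(u)\le10\delta$.*

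Lemma 4 refers to no particular algorithm, and it underlies all three upper bounds below.

## 4. Gradient Calibration Dimension

**Definition 5 (Gradient calibration dimension).** $\operatorname{GCdim}(L)$ is the least $d$ for which some surrogate on $\mathbb R^d$ is gradient calibrated for $L$.

### 4.1 Upper Bounds

In this subsection, $\psi$ is the surrogate (4).

**Theorem 6.** *For every loss matrix $L$, the surrogate $\psi$ is gradient calibrated. Hence*
$$\operatorname{GCdim}(L)\le2.$$
*Moreover, fix $\eta\in(0,1/(2\beta)]$. For almost every tuple of $\operatorname{rank}(L)+1$ starting points, and simultaneously for all $p\in\Delta_n$, at least one of the resulting runs has $\operatorname{exc}_p(u_i)\to0$.*

Thus two real-valued functions suffice for universally consistent learning by gradient descent. On a compact metric instance space, fit functions that are constant on the cells of a partition. Let the cell diameters tend to zero and the number of cells be sublinear in the sample size. The empirical risk splits over the cells, so gradient descent from a random start eventually yields an empirical $L$-risk minimizer in this class. Such minimizers are consistent, by Hoeffding's inequality and $L^1$ approximation.

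Small random perturbations give a polynomial bound. A *kick* of radius $\xi$ adds an independent vector drawn uniformly from the ball of radius $\xi$.

**Theorem 7.** *Let $\epsilon\in(0,1)$ and $u_0\in\mathbb R^2$. Run $J$ phases, each consisting of a kick of radius $\xi$ followed by $\tau$ updates $u\leftarrow u-\eta\nabla\psi_y(u)$ with fresh labels $y\sim p$. The parameters can be chosen, depending only on $k$, $|u_0|$ and $\epsilon$, so that for every $p$ the final point satisfies*
$$\operatorname{reg}_p(\operatorname{pred}(u))\le\epsilon\quad\text{with probability at least }1-\epsilon.$$
*The number of updates is bounded by a universal polynomial in $k$, $|u_0|$ and $1/\epsilon$.*

The instances may also share parameters.

**Theorem 8.** *Let the instance distribution have finite support, with linearly independent feature vectors $\phi(x)$. Run gradient descent over $W$ on the surrogate risk of $f_W(x)=W\phi(x)\in\mathbb R^2$, with a sufficiently small constant step. Let phase $l$ consist of a kick of radius $l^{-2}$ and $\lceil l^{1/4}\rceil$ steps. Then from every starting point, almost surely, the surrogate risk converges to its infimum and $\operatorname{pred}\circ f_W$ is eventually Bayes optimal.*

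This covers the empirical risk of a kernel machine with a strictly positive definite kernel.

### 4.2 Lower Bound for Fixed Starting Points

A *continuous run* is a sequence of continuous maps $u_i:\Delta_n\to\mathbb R^d$ such that $F_p(u_i(p))$ is non-increasing in $i$ for each $p$. Gradient descent from a fixed starting point is an example.

**Theorem 9.** *Let $\psi:\mathbb R^d\to\mathbb R^n_+$ be any continuous $L$-calibrated surrogate. Suppose there are $s$ continuous runs such that, for every $p$, at least one has $\operatorname{exc}_p(u_i(p))\to0$. Then*
$$s(d+1)\ge\operatorname{tie}(L)+1.$$

For $s=1$, this is the lower bound in (1) without convexity.

### 4.3 Tightness of Bounds

By Theorems 6 and 9, the least number of fixed starts that works with two outputs lies between $(\operatorname{tie}(L)+1)/3$ and $\operatorname{rank}(L)+1$. It is thus determined up to a constant factor whenever the two ends of (1) are comparable. For random starts, the dimension can be found exactly.

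**Theorem 10.** *Let $k\ge2$ and assume, as RA do, that every prediction is uniquely optimal for some distribution. Then*
$$\operatorname{GCdim}(L)=\begin{cases}1&\text{if $\Gamma(L)$ is a path or a cycle,}\\2&\text{otherwise.}\end{cases}$$

**Example 4 (Dimensions of the running examples).** The gradient calibration dimension is $1$ for ordinal regression, for the 0-1 loss with two or three classes, and for the Hamming loss on one or two bits. It is $2$ for all larger 0-1 and Hamming losses, and for the abstain loss with $n\ge3$.

## 5. Applications to Subset Ranking

Here the predictions are the $r!$ orderings of $r$ documents. Section 5 of RA gives
$$\operatorname{tie}(L^{\rm PD})\ge\tbinom r2-2,\qquad \operatorname{rank}(L^{\rm PD})\le\tbinom r2+1,$$
$$\operatorname{tie}(L^{\rm MAP})\ge\tbinom r2-4,\qquad \operatorname{rank}(L^{\rm MAP})\le\tbinom{r+1}2+1.$$
Theorems 6 and 9 therefore have the following consequences for both losses.

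- With a random starting point, two outputs suffice.
- With one fixed starting point, $\Omega(r^2)$ outputs are necessary, whether or not the surrogate is convex.
- With $r$ outputs, $\Omega(r)$ fixed starts are necessary, whatever the decoder.
- With two outputs, $\Theta(r^2)$ fixed starts are necessary and sufficient.

The bound in Theorem 7 is polynomial in $k=r!$, so it does not give an efficient ranking algorithm.

## 6. Conclusion

Calibration and global convergence of gradient descent can always be achieved together in two dimensions. The feasible subspace bound of RA remains valid beyond convexity, as a bound on the product of outputs and fixed starts.

Our surrogate establishes existence and is not intended for practice. Its infimum is approached only at infinity, and the polynomial in Theorem 7 has large degree. Our guarantees also do not cover regularized or underparametrized models, where convexity keeps its advantage. Determining the number of outputs needed for such models remains open.

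## 7. Proofs

### 7.1 Proof of Lemma 3

We first classify the arrows $P\to P'$ of (3).

The arrows $C_{i-1}\to O_i$ and $C_N\to E_{j+1}$ are *lowering*: $P'\le P$ everywhere. For the first of these, note that the value of $C_{i-1}$ at $x_i$ is at least $\frac23\cdot5e$, while a well has value at most $2e$.

For the arrows $E_j\to C_0$ and $O_i\to C_i$, the two profiles have the same wells. Between consecutive wells, both $p^\top P$ and $p^\top P'$ are concave, and every slope of $p^\top P'$ has absolute value at least $1/7$. Only an arc containing both a hill $5e$ and a hill $6e$ needs checking. It rises by at least $3$ over a length at most $m^{-6}$, then by $1$ over a length between $m^{-6}$ and $2\pi$, and then falls.

Put $F=F_p$ and $\zeta=R^{-7}$. Suppose that $|\nabla F(u)|\le\zeta$ and $\nabla^2F(u)\succeq-\zeta I$.

If $\rho\le1$, the Hessian has the eigenvalue $-\frac1{24}(1+\rho^2)^{-49/48}<-\frac1{50}$, which is impossible. If $\rho\ge1$, then $c'(\rho)\le-\rho^{-25/24}/50<-2\zeta$. So $u$ lies where $p^\top\Psi$ increases with $\rho$, and hence in a transition of some $\mathcal A_j$. There
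$$F=c(\rho)+(1-\alpha(\rho))f(\theta)+\alpha(\rho)g(\theta),\qquad f=p^\top\widetilde P,\quad g=p^\top\widetilde{P'}.$$
From $|F_\rho|\le\zeta$ we obtain
$$\alpha'(g-f)\ge|c'|/2.\tag{5}$$

On $\mathcal A_j$ we have $\alpha'\le2/w\le m^2/\rho_j$ and $|c'|\ge1/(110m\rho_j)$. Thus $g-f\ge1/(220m^3)>24m^{-4}$. On the other hand, the Lipschitz bound gives $g-f\le24m^{-4}$ for a lowering arrow, and also within $\kappa_j$ of a well for the other arrows. So the arrow is not lowering, and $\theta$ is farther than $\kappa_j$ from every well. In particular $f'',g''\le0$ at $\theta$.

Since $g-f\le6$, inequality (5) also gives $\alpha'\ge R^{-2}$. As $\alpha\ge0$ and $|\alpha''|\le1$ on $\mathbb R$, we have $\alpha\ge(\alpha')^2/2\ge R^{-4}/2$.

By the chain rule, the matrix of second partial derivatives of $F$ in $(\rho,\theta)$ is at least $-\zeta'I$, where $\zeta'=3R^2\zeta$. Since $F_{\theta\theta}\le\alpha g''\le0$, it follows that
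$$|g''|\le\zeta'/\alpha\le6/R,\qquad F_{\rho\theta}^2\le(\beta+\zeta')\zeta'.$$
Now $F_{\rho\theta}=\alpha'(g'-f')$ and $g'=F_\theta+(1-\alpha)(g'-f')$. Hence $|g'|=O(R^{-1/2})$, and so $|g'|\le1/14$.

The interval $[\theta-\kappa_j,\theta+\kappa_j]$ contains at most one node of $P'$. Since $|g'|\le1/14$, it does contain one, with slope $\sigma_+\ge1/7$ on its left and $\sigma_-\le-1/7$ on its right. Let $\theta$ lie at signed distance $z\kappa_j$ from this node, and put $\omega=\int_{-1}^zK$. Then
$$g'=(1-\omega)\sigma_++\omega\sigma_-,\qquad |g''|=(\sigma_+-\sigma_-)K(z)/\kappa_j.$$
Because $K$ is even and unimodal, $K(z)\ge\min(\omega,1-\omega)$. Therefore
$$|g''|\ge\min(\sigma_+-g',\,g'-\sigma_-)/\kappa_j\ge1/(14\kappa_j)>1,$$
a contradiction. ∎

### 7.2 Proof of Lemma 4

By passing to a subpath, assume that the path stays in $\mathcal A_j$. Write $m=m_j$, $\kappa=\kappa_j$ and $F=F_p$.

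Let $H$ be the function $p^\top\Psi$ computed with the unsmoothed profiles. On $\mathcal A_j$,
$$-6m^{-4}\le F-H\le1/m+6m^{-4}.$$
So $H$ rises by at most $2\delta+12m^{-4}$ along the path. We use three consequences of the construction.

**(a)** The path starts at a point with $H\le4$, so $H\le4.3$ throughout. If, in a hold, it comes within angle $\kappa$ of a well with value $z$, then $H\le p^\top z+3\delta$ from then on.

**(b)** Each hill created in this round forms a *wall*. This is a radial segment on which $H\ge4$, running from the inner boundary of the first hold containing that hill to the outer boundary of $\mathcal A_j$.

**(c)** Every crossing of a hold has length at least $w$, so it contains a point with $|\nabla F|\le m/w$. At such a point, which we call *quiet*, $|F_\theta|\le2\rho_jm/w\le m^3$. In the holds, every edge from a well to a hill has slope at least $m^6$ in absolute value.

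*Step 1: the path reaches an incumbent.* Consider the path after its last visit to the inner boundary of the hold of $C_0$. It crosses this hold and meets a quiet point. By (a), this point is neither within $\kappa$ of a hill nor on an edge between two hills. By (c), it is therefore within $\kappa$ of an incumbent $\ell_t$. From then on,
$$H\le a_t+3\delta<2.\tag{6}$$
The path thus crosses no further walls, and stays in the sector $-1<x<2N+1$ of this incumbent.

If $a_t\le a^*+5\delta$, the quiet point proves the lemma. Otherwise, let $b$ be the largest multiple of $1/m$ with $a^*+b\le a_t-4\delta$. Then $1/m\le b\le1$ and
$$b>a_t-a^*-5\delta.\tag{7}$$
Choose $i$ such that $t_i$ is optimal and $b_i=b$.

Later, the path crosses the hold of $E_{j+1}$ and meets a quiet point $q$. By (6) and (c), $q$ is within $\kappa$ of the incumbent or of one of its challengers.

*Step 2: $q$ is near a challenger of index at most $i$.*- Let $Z$ be the part of the sector $-1<x<x_i+1$ from the hold of $O_i$ outwards.
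- Let $Z'\subset Z$ be the part of the sector $-1<x<x_i-1$ from the hold of $C_i$ outwards.

The sides of both regions are walls, so each can be entered only through its inner arc.

Suppose the claim fails, so that $q\in Z'$. After its last entry into $Z$ before reaching $q$, the path crosses the hold of $O_i$ inside $Z$ and meets a quiet point. In $O_i$, the edge from the incumbent to challenger $i$ drops by at least $4\delta$ over an angle at most $m^{-6}$. Hence both edges at the incumbent have slope at most $-m^5$, and smoothing preserves this bound near the incumbent.

The quiet point must therefore be within $\kappa$ of challenger $i$. By (a), from then on
$$H\le a^*+b+3\delta\le a_t-\delta.$$
But the path has yet to enter $Z'$, and $H\ge a_t$ on the inner arc of $Z'$. This is a contradiction.

*Step 3: that challenger is nearly optimal.* Let $i'\le i$ be its index, so that $b_{i'}\ge b$. To reach $q$, the path entered the hold of $C_N$ between the walls $x_{i'}\pm1$. There $H\ge a_{t_{i'}}+b_{i'}$. By (6) and (7),
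$$a_{t_{i'}}\le a_t+3\delta-b<a^*+8\delta.$$
In $E_{j+1}$ the handicap has been removed. Therefore
$$F(q)\le a_{t_{i'}}+1/m+12m^{-4}\le a^*+10\delta.\qquad∎$$

### 7.3 Two Facts on Descent Methods

Let $G:\mathbb R^q\to[0,7]$ have its first three derivatives bounded by $\beta\ge1$, and let $\eta\le1/(2\beta)$. A *$\nu$-step* moves from $u$ to $u+v$, where $|v+\eta\nabla G(u)|\le\eta\nu$. Its *energy* is $|v|^2/\eta$. Taylor's inequality and $\nu|v|\le|v|^2/(4\eta)+\eta\nu^2$ give, for $\lambda\in[0,1]$,
$$G(u+\lambda v)\le G(u)-\lambda\frac{|v|^2}{2\eta}+\lambda\eta\nu^2,\qquad \int_{[u,u+v]}|\nabla G|\le\frac{2|v|^2}{\eta}+\eta\nu^2.$$
Also, $\frac{d}{d\lambda}G(u+\lambda v)\le\nu|v|-|v|^2/(2\eta)\le\eta\nu^2$.

Consider a polygon made of $\nu$-steps and kicks. Let its *error* $\mathcal E$ be the sum of $\eta\nu^2$ over the steps and of $\beta\xi$ over the kicks. Summing the inequalities above gives
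$$\text{rise}\le\mathcal E,\qquad \text{energy}\le14+2\mathcal E,\qquad \text{weighted length}\le28+5\mathcal E.\tag{8}$$

The next lemma adapts the coupling argument of Jin et al. (2017, 2021).

**Lemma 11.** *Let $T=\eta\tau\ge1$, $S=1/(8\beta T)$ and $0<\xi\le S/2$.*

*(i) A sequence of $\tau$ $\nu$-steps that starts in the ball $B(z,\xi)$ and leaves $B(z,S)$ has energy at least $1/(256\beta^2T^3)$.*

*(ii) Suppose $\lambda_{\min}(\nabla^2G(z))\le-\zeta<0$, and let $u_0$ be uniform in $B(z,\xi)$. With probability at least $1-q(8T\nu+\exp(-\zeta T/2))/\xi$, every such sequence from $u_0$ leaves $B(z,S)$.*

*Proof.* In (i), the sequence travels at least $S/2$. By Cauchy–Schwarz, its energy is at least $S^2/(4T)$.

For (ii), let $A=\nabla^2G(z)$ have least eigenvalue $-\lambda$, with unit eigenvector $\hat e$. Put $\mu=1+\eta\lambda=\|I-\eta A\|$. Suppose two sequences stay in $B(z,S)$ and their starting points differ by $\sigma\hat e$, where $\sigma\ge8T\nu$. Their differences $\omega_i$ satisfy
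$$|\omega_{i+1}-(I-\eta A)\omega_i|\le\eta(\beta S|\omega_i|+2\nu).$$
By induction on $i\le\tau$,
$$|\omega_i-\mu^i\sigma\hat e|\le\mu^iT\big(\tfrac32\beta S\sigma+2\nu\big)\le\tfrac12\mu^i\sigma.$$
Since $|\omega_\tau|\le2S$, we get $\sigma\le4S\mu^{-\tau}\le\exp(-\zeta T/2)$.

So the starting points from which some sequence stays in the ball meet each line parallel to $\hat e$ in a set of diameter at most $8T\nu+\exp(-\zeta T/2)$. Fubini's theorem gives the bound. ∎

### 7.4 Proof of Theorem 6

Calibration follows from Lemma 2. By (8), a gradient descent polygon has rise zero and weighted length at most $28$. If it is unbounded, it crosses all sufficiently large annuli $\mathcal A_j$, and Lemma 4 gives $\operatorname{exc}_p(u_i)\to0$. It remains to show that bounded runs are exceptional.

*Bounded runs converge.* On bounded sets, $F_p$ is built from finitely many elementary functions and antiderivatives of $K$. It is therefore definable there in an o-minimal structure, the Pfaffian closure of the real field (Speissegger, 1999), and it satisfies the Kurdyka–Łojasiewicz inequality (Kurdyka, 1998). For such a function with Lipschitz gradient, bounded gradient descent sequences converge to a critical point (Attouch et al., 2013). By Lemma 3, the limit is a strict saddle.

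*Such convergence is exceptional.* The function $F_p$ depends on $p$ only through $a=L^\top p$, and does so affinely. Write it as $F^a$. Let $\Omega$ be a small open neighborhood of $L^\top\Delta_n$ in the row space of $L$. Then
$$\Phi(a,u)=(a,\,u-\eta\nabla F^a(u))$$
is a local diffeomorphism of $\Omega\times\mathbb R^2$.

We use the center-stable manifold theorem (Shub, 1987, Theorem III.7). Near a fixed point of a smooth local diffeomorphism, all points whose forward orbits stay nearby lie on an embedded $C^1$ disc. This disc is tangent to the sum of the generalized eigenspaces with eigenvalues of modulus at most one.

At a strict saddle, the complementary unstable space is nonzero and lies in $\{0\}\times\mathbb R^2$. After shrinking, the disc therefore projects submersively to $\Omega$, with fibres of dimension at most one. The same holds for its preimages under iterates of $\Phi$. Countably many of the neighborhoods cover all strict saddles. Thus all pairs $(a,u_0)$ giving bounded runs lie in countably many such manifolds.

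For fixed $a$, their fibres are null in $\mathbb R^2$, which proves gradient calibration. A fibre product over $\Omega$ of $s$ such manifolds has dimension at most $\operatorname{rank}(L)+s$. If $s>\operatorname{rank}(L)$, its image in $(\mathbb R^2)^s$ is null. This proves the second claim. ∎

### 7.5 Proof of Theorem 7

Put $\delta=\epsilon/72$, and let $j$ be least with $m_j\ge\max(1/\delta,|u_0|)$. Then $m_j\le\max(m_0,1/\delta,|u_0|)^2$. Set
$$R=2\rho_j,\quad \zeta=R^{-7},\quad T=\zeta^{-2},\quad J=\lceil5000\beta^2T^3\rceil,\quad \xi=\frac{\delta}{2\beta J},\quad \nu=\frac{\delta\xi}{32JT}.$$
Take the least integer $\tau$ for which $\eta=T/\tau$ is at most $\delta\nu^2/(\beta^4JT)$. Then $J\tau$ is polynomially bounded.

*Removing the sampling noise.* Let $D_i$ be the sum of $\eta(\nabla\psi_y(u)-\nabla F_p(u))$ over the first $i$ updates. This is a martingale whose final second moment is at most $\eta\beta^2JT$. By Doob's inequality, $\max_i|D_i|\le\nu/\beta$ with probability at least $1-\delta$.

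On this event, the points $\tilde u_i=u_i+D_i$ move by $\nu$-steps and kicks, with error $J(T\nu^2+\beta\xi)\le\delta$. By (8), their polygon has rise at most $\delta$, energy at most $16$, and weighted length at most $33$.

*Leaving the disc.* Suppose a phase begins with $\tilde u=z$ and $|z|\le R$. Let $S$ be as in Lemma 11.

If $|\nabla F_p(z)|>\zeta$, every step taken in $B(z,S)$ advances at least $\eta\zeta/2$ in the direction $-\nabla F_p(z)$. As $T\zeta/2>2S$, the phase leaves this ball. Otherwise, Lemma 3 shows that Lemma 11(ii) applies.

The total probability of an exceptional kick is at most
$$2J\big(8T\nu+\exp(-1/(2\zeta))\big)/\xi\le\delta,$$
since $J/(\xi\delta)$ is bounded by a fixed polynomial in $1/\zeta$, and $1/\zeta\ge M$.

Outside the two exceptional events, if all $J$ phases began within radius $R$, Lemma 11(i) would give energy at least $5000/256>16$. So the polygon crosses $\mathcal A_j$.

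By Lemma 4 and the bound on the rise, its final point has excess at most $11\delta$. The actual final point has excess at most $11\delta+\nu\le12\delta$, and so regret at most $72\delta=\epsilon$. ∎

### 7.6 Proof of Theorem 8

Write $G(W)=\sum_x\pi_xF_{p(x)}(u_x)$, where $u_x=W\phi(x)$ and the $\pi_x>0$ are the instance probabilities. Section 7.3 applies to $G$ with a larger $\beta$ and with $\nu=0$. The kick radii are summable, so the run has finite energy and finite weighted length. In particular $\nabla G\to0$.

By linear independence, each $u_x$ can be varied while the others stay fixed. So for some constant $C$, we have $|\nabla F_{p(x)}(u_x)|\le C|\nabla G(W)|$, and a Hessian eigenvalue below $-\zeta$ for $F_{p(x)}$ gives one below $-\zeta/C$ for $G$.

Suppose some $u_x$ stays bounded. By Lemma 3, all late phases begin with $\lambda_{\min}(\nabla^2G)\le-\zeta$ for some rational $\zeta>0$. For each fixed $\zeta$, the failure probabilities in Lemma 11(ii) are summable over the phases. By Borel–Cantelli and Lemma 11(i), every late phase $l$ then has energy $\Omega(l^{-3/4})$, except on a null event. This contradicts finite energy.

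So, almost surely, each $u_x$ follows an unbounded path of finite weighted length for $F_{p(x)}$. For any $\delta\in(0,1/10]$, a tail of this path has weighted length at most $\delta$, and hence rise at most $\delta$. This tail crosses all sufficiently large annuli. By Lemma 4, the excess at $x$ is eventually at most $11\delta$. The excess therefore tends to zero, and Lemma 2 gives the claim about predictions. ∎

### 7.7 Proof of Theorem 9

Fix $p^*$ with $D=\dim\Pi_{p^*}\ge1$, and write $\Pi=\Pi_{p^*}$. We regard its points as vectors that vanish off the support of $p^*$, and write $\bar\ell_t$ for the columns restricted in this way. Let $V$ be the direction space of $\Pi$.

Choose $z_0$ in the relative interior of $\Pi$ and outside the convex hull of any $D$ of the $\bar\ell_t$. Let $\Pi$ contain a relative ball of radius $b>0$ about $z_0$.

For $v\in V$ with $|v|\le\lambda$, put $p(v)=(p^*+v)/\|p^*+v\|_1$. Choose $\lambda>0$, and then $0<\epsilon<\lambda b/2$, so small that:

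- $p(v)\in\Delta_n$ and $\|p^*+v\|_1\le2$;
- every prediction that is not optimal at $p^*$ has regret at least $\epsilon$ at every $p(v)$.

Take $\delta$ from (2).

*A sparse partition of unity.* For run $l$, the set $U_l=\{p:\operatorname{exc}_p(u^l_i(p))<\delta\}$ is open and grows with $i$. By compactness, $U_1,\dots,U_s$ cover $\Delta_n$ for some $i$. Fix this $i$ and write $u^l=u^l_i$. Let $(\omega_l)$ be a partition of unity with compact supports $K_l\subset U_l$.

For each $l$, the sets
$$V^l_t=\mathbb R^d\setminus u^l\big(\{p\in K_l:\operatorname{reg}_p(t)\ge\epsilon\}\big),\qquad t\in[k],$$
are open. They cover $\mathbb R^d$, because $u\in V^l_{\operatorname{pred}(u)}$ by (2). Since $\mathbb R^d$ has covering dimension $d$, there is a subordinate partition of unity $(\varphi^l_t)_t$ with at most $d+1$ nonzero members at each point. Put
$$\varphi_t(p)=\sum_l\omega_l(p)\,\varphi^l_t(u^l(p)).$$
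These continuous functions sum to one, and at most $s(d+1)$ of them are nonzero at any $p$. Moreover, $\varphi_t(p)>0$ implies $\operatorname{reg}_p(t)<\epsilon$.

*A fixed point argument.* The continuous map $z(v)=\sum_t\varphi_t(p(v))\bar\ell_t$ takes values in $\Pi$. The functional $p^*$ is constant on $\Pi$. Hence, for $|v|=\lambda$,
$$v^\top z(v)\le\min_{z\in\Pi}v^\top z+2\epsilon\le v^\top z_0-\lambda b+2\epsilon<v^\top z_0.$$
The vector field $z(v)-z_0$ thus points inwards on the boundary of the ball. By Brouwer's theorem, it has a zero. By the choice of $z_0$, at least $D+1$ of the $\varphi_t$ are nonzero there. So $s(d+1)\ge D+1$. ∎

### 7.8 Proof of Theorem 10

No prediction is always optimal, so the dimension is at least one. By Theorem 6 it is at most two.

By assumption, the columns are distinct vertices of their convex hull, so no three are collinear. Triple ties therefore have codimension at least two, and following generic segments in $\Delta_n$ shows that $\Gamma(L)$ is connected. It remains to show that one output suffices exactly when all degrees are at most two.

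**Necessity.** Suppose a surrogate on $\mathbb R$ is gradient calibrated and $t$ has three neighbors $t_1,t_2,t_3$. Choose an interior $p_0$ at which only $t$ is optimal. For each $i$, draw a segment from $p_0$ through an interior point at which exactly $t$ and $t_i$ are optimal, and end it slightly beyond that point.

For some $\epsilon>0$, only $t$ and $t_i$ have regret below $\epsilon$ on this segment, and only $t_i$ does at its far end. Take $\delta$ from (2), and choose $u_0$ with $\operatorname{exc}_{p_0}(u_0)<\delta$.

We can carry $u_0$ along each segment while keeping the excess below $\delta$, by alternating two moves.

- With $p$ fixed, move to a nearby successful starting point and follow the descent polygon until the excess is below $\delta/2$.
- With $u$ fixed, advance $p$ along the segment.

The second move can have a uniform length. Indeed, the entries of $p$ are bounded away from zero, so $\psi(u)$ stays bounded, and $\inf F_p$ is uniformly continuous.

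This produces an interval $I_i\ni u_0$ on which $\operatorname{pred}\in\{t,t_i\}$, and which contains a point predicting $t_i$. Two of these three points lie on the same side of $u_0$. The nearer one belongs to the other's interval, a contradiction.

**Sufficiency.** Suppose all degrees are at most two.

*Case 1: some interior $p$ has at least three optimal predictions.* By perturbing $p$, we see that every edge of $\Pi_p$ is an edge of $\Gamma(L)$. The degree bound forces $\Pi_p$ to be a polygon, and connectedness forces it to contain all the columns. So $\operatorname{affdim}(L)=2$, and Example 3 applies.

*Case 2: no interior $p$ has three optimal predictions.* This is the orderable case studied by Finocchiaro et al. (2020); we give a direct argument.

Let $t,t'$ be adjacent. Among interior distributions with $a_t=a_{t'}$, those at which both are optimal form a nonempty, open and closed set. So both are optimal on the entire hyperplane section $\{a_t=a_{t'}\}\cap\Delta_n$. The region where any given prediction is optimal lies on one side of this hyperplane, and $tt'$ is the only edge joining the two sides.

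Hence $\Gamma(L)$ is a path, which we label $1,\dots,k$. For every $p$, the sequence $a_1,\dots,a_k$ strictly decreases to its first minimum, is constant until its last minimum, and then strictly increases.

Interpolate linearly between the values $\ell_t$ at the integers $t\in[k]$. Extend with slopes $-e$ on the left and $e$ on the right, and smooth with $\kappa=1/4$. For the resulting surrogate, $F_p$ is coercive and its critical points are all global minimizers. They lie within $1/4$ of the interval spanned by the optimal predictions. Gradient descent therefore succeeds from every start, and rounding to the nearest element of $[k]$ gives calibration. ∎
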